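\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,tikz,url}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lmax}{L_{\max}}
\newcommand{\lmin}{L_{\min}}
\newcommand{\tw}{\textsc{Orient-TW}}

\begin{document}

\title{A Simple Approximation Algorithm for\\ Orienteering with Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orienteering asks for an $s$-$t$ walk of bounded length through as many
vertices as possible of a directed or undirected graph. In the version with
{\em time-windows}, waiting is allowed and a vertex $v$ counts only if it is
visited during a given interval $[R(v),D(v)]$. Let $\lmax$ and $\lmin$ be the
largest and smallest window lengths. Chekuri and Korula turned any
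$\alpha$-approximation for orienteering into an
$O(\alpha\max\{\log\opt,\log(\lmax/\lmin)\})$-approximation for time-windows,
and proved two further bounds for special cases. We give a short,
self-contained proof of all three results, and remove the window lengths from
the general bound. A single polynomial-time algorithm has the following
ratios.
\begin{itemize}
\item $2\alpha(1+\log_2\opt)$ for arbitrary windows.
\item $O(\alpha\log\lmax)$ if all release times and deadlines are integers.
\item $O(\alpha\log(\lmax/\lmin))$ if $\lmin>0$ and the walk may start and end
anywhere, at any time.
\end{itemize}
The proof consists of one dynamic program and one halving argument. Ratios of
$O(\log\opt)$ and better were recently obtained by more involved methods; our
contribution is the simplicity of the proof.
\end{abstract}

\section{Introduction}

An instance of orienteering consists of a graph $G(V,E)$ on $n$ vertices with
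non-negative edge lengths, vertices $s$ and $t$, and a time limit $T$. One
seeks an $s$-$t$ walk of length at most $T$ with the largest number of distinct
vertices. In orienteering with time-windows (\tw), every vertex $v$ also has a
release time $R(v)\ge0$ and a deadline $D(v)\ge R(v)$. The walk starts at $s$
at time $0$, may wait at vertices, and must be at $t$ by time $T$. It earns one
unit for each vertex $v$ that it visits at some moment of the window
$I(v)=[R(v),D(v)]$. In the version with {\em free endpoints}, none of $s$, $t$
and $T$ is given, and the windows are the only constraints. We write $\opt$ for
the optimal reward, $\lmax$ and $\lmin$ for the largest and smallest values of
$D(v)-R(v)$, and $L$ for $\lmax/\lmin$. Logarithms are binary, and are taken to
be at least $1$ inside $O(\cdot)$.

Suppose that orienteering has an $\alpha$-approximation. The main result of
Chekuri and Korula \cite{CK} (see also \cite{CKP}) is an
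$O(\alpha\max\{\log\opt,\log L\})$-approximation for \tw. They also obtain
$O(\alpha\log\lmax)$ for integer windows and $O(\alpha\log L)$ for free
endpoints. Table~\ref{table} compares the general bound with earlier and later
ones.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|}
\hline
 & Ratio & Main tools \\ \hline
Bansal et al.\ \cite{BBCM} & $O(\alpha\log^2\opt)$ & Deadline-TSP algorithm \\ \hline
Chekuri, Korula \cite{CK} & $O(\alpha\max\{\log\opt,\log L\})$ & the same, and window splitting \\ \hline
Belgi, Nutov \cite{BN} & $O(\log\opt)$ & search with history exchanges \\ \hline
Zhao, Xiao \cite{ZX} & $O(\sqrt{\log\opt/\log\log\opt})$ & shifted grid, staged search \\ \hline
This paper & $2\alpha(1+\log\opt)$ & halving \\ \hline
\end{tabular}
\caption{Polynomial-time ratios for \tw\ with arbitrary windows.}
\label{table}
\end{table}

\noindent{\bf Results:} We prove the following theorem, which contains the
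three bounds of \cite{CK}.

\begin{theorem}\label{thm}
Suppose orienteering has a polynomial-time $\alpha$-approximation in undirected
(respectively, directed) graphs. Then \tw\ in such graphs, with specified or
free endpoints, has a polynomial-time algorithm whose ratio on instances with
$\opt\ge1$ is at most
\begin{itemize}
\item[(a)] $2\alpha(1+\log\opt)$ in all cases;
\item[(b)] $2\alpha(1+\log(2\lmax+1))$ if every $R(v)$ and $D(v)$ is an integer;
\item[(c)] $4\alpha(1+\log(4L+2))$ if the endpoints are free and $\lmin>0$.
\end{itemize}
\end{theorem}

The assumed orienteering algorithm is the only outside ingredient. One may take
$\alpha=2+\epsilon$ in undirected graphs \cite{CKP} and $\alpha=O(1)$ in
directed graphs \cite{ZX}.

The idea is as follows. Cut an optimal walk into pieces. We would like to
replace each piece by an orienteering solution on vertices that are available
throughout that piece, but two replacements might then collect the same vertex.
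So keep only the vertices whose own piece is the {\em last} one contained in
their window. Their deadlines increase from piece to piece, and a dynamic
program can avoid repetitions by remembering a single deadline. The same holds
for the {\em first} piece and release times. Any other window that contains its
own piece contains both neighbouring pieces too, so we can merge the pieces in
pairs and repeat.

For comparison, the proof of the general bound in \cite{CK} splits every window
into three parts. It decomposes the middle part into dyadic intervals and
splits each outer part into three again. Some of the resulting sub-problems go
to the orienteering algorithm. The others go to the logarithmic Deadline-TSP
algorithm of \cite{BBCM}, which has its own decomposition argument and dynamic
program, and further dynamic programs join the answers. Our proof splits no
windows and does not use the Deadline-TSP result. That result is instead the
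case $R\equiv0$ of part~(a).

\medskip
\noindent{\bf Related Work:} Chekuri and P\'al \cite{CP} achieved
$O(\log\opt)$ in quasi-polynomial time, and this ratio was conjectured for
polynomial time in \cite{CK}. Two recent papers establish the conjecture.
Zhao and Xiao \cite{ZX} obtain the sub-logarithmic ratio in Table~\ref{table},
and show that it is optimal unless NP has subexponential-time algorithms. They
too apply orienteering to stretches of the walk. To locate the stretches they
discretize the visit times, show with a shifted grid that some good set of cuts
has a short description, and search for the cuts in stages. Belgi and Nutov
\cite{BN} obtain a logarithmic ratio even with submodular rewards and several
windows per vertex, without an orienteering subroutine. Their proof combines a
lemma on searches that revise their own history with a rounding and repair of
lengths and a discretization of visit times. Both papers prove more than
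part~(a), and we use none of this machinery. Parts (b) and (c) give $O(\alpha)$
for bounded $\lmax$ and $L$ respectively, which those two bounds do not.

Several ideas below are borrowed. Grouping vertices by ranges of deadlines, and
joining orienteering solutions for the groups by dynamic programming, is due to
Bansal, Blum, Chawla and Meyerson \cite{BBCM}. Their analysis also uses
rectangles, in the plane of visit time and deadline. Programs indexed by reward
appear in \cite{CK,FW}, and the binary search on the budget is sketched in
\cite{CK}. Section~\ref{sec:dp} is a complete version of these standard steps.
Our halving argument is related to the dyadic decomposition of \cite{CK}, where
a window uses at most two intervals of each length. The difference is that we
halve an unknown optimal walk instead of the time axis, and observe that the
algorithm does not need to know the cuts. The shift in Section~\ref{sec:free}
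is due to Frederickson and Wittman \cite{FW}, and is also used in \cite{CK}.

\section{Preliminaries and Basic Techniques}

All input numbers are rational, and $d(u,v)$ is the shortest-path distance from
$u$ to $v$. When endpoints are specified we assume $d(s,t)\le T$. Nothing below
requires $d$ to be symmetric.

\subsection{The Framework}

A {\em path} is a sequence $P=(v_1,\ldots,v_k)$ of distinct vertices. Its size
is $|P|=k$ and its length is $\sum_i d(v_i,v_{i+1})$. A {\em route} is a path
together with visit times $\tau(v_i)\in I(v_i)$ such that
$\tau(v_{i+1})\ge\tau(v_i)+d(v_i,v_{i+1})$ for all $i<k$. If endpoints are
specified, we also require $\tau(v_1)\ge d(s,v_1)$ and
$\tau(v_k)+d(v_k,t)\le T$. The empty route is allowed.

A route yields a feasible walk by following shortest paths and waiting. A
feasible walk yields a route by listing one timely visit to each vertex that it
collects. Hence $\opt$ is the largest size of a route. By the triangle
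inequality, deleting vertices from a route leaves a route.

A {\em piece} of a route is a non-empty run of consecutive vertices. A vertex
$v$ {\em covers} a piece if $I(v)$ contains the visit times of all vertices of
that piece.

\begin{definition}
A route is {\em sorted} if it can be cut into pieces $Q_1,\ldots,Q_m$, in this
order, so that every vertex covers its own piece and, for one of the two
{\em keys} $K\in\{R,D\}$,
\[ K(u)<K(v)\qquad\text{whenever } u\in Q_i,\ v\in Q_j \text{ and } i<j. \]
We write $\sigma$ for the largest size of a sorted route.
\end{definition}

No order of keys is required within a piece. We first find a route of size at
least $\sigma/\alpha$, and then compare $\sigma$ with $\opt$ in
Section~\ref{sec:ratios}.

\subsection{A dynamic program for sorted routes}\label{sec:dp}

A {\em box} is the set of all vertices $v$ whose point $(R(v),D(v))$ lies in a
given closed axis-parallel rectangle. The sides can be taken at release times
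and deadlines, so there are at most $n^4$ non-empty boxes. We begin by running
the orienteering algorithm in all of them.\footnote{The ratio need not be
constant. If it is a non-decreasing function of the number of vertices, let
$\alpha$ be its value at $n$. If it is a function $f$ of the optimum, with
$f(x)$ and $x/f(x)$ non-decreasing, let $\alpha=f(\opt)$. Indeed, a piece $Q$
has $|Q|\le\opt$, so a call with optimum $x\ge|Q|$ returns at least
$x/f(x)\ge|Q|/f(|Q|)\ge|Q|/\alpha$ vertices. The choice $f(x)=c(2+\ln x)^2$
covers the directed ratio quoted in \cite{CK}.}

\begin{lemma}\label{lem:list}
In polynomial time one can compute a list of non-empty paths with the following
property. For every piece $Q$ of a route and every box $S\supseteq Q$, the list
has a path $Q'\subseteq S$ with the same first and last vertices as $Q$, no
greater length, and $|Q'|\ge|Q|/\alpha$.
\end{lemma}
\begin{proof}
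List all one-vertex paths; this handles $|Q|=1$. Scale so that all finite
distances are integers, and let $\Delta$ be the largest of them. For each box
$S$, distinct $u,w\in S$ and $q\in\{1,\ldots,n\}$, consider $u$-$w$
orienteering on the vertex set $S$ with edge lengths $d$. Call an integer
budget {\em good} if the orienteering algorithm returns a walk within that
budget having at least $q$ distinct vertices. The budget $-1$ is not good. If
$n\Delta$ is good, bisection finds a good budget $B$ such that $B-1$ is not
good; this needs no monotonicity. Shortcut the walk returned for $B$ to a
$u$-$w$ path on the same vertices, and list it.

Now let $Q\subseteq S$ run from $u$ to $w\ne u$ and have length
$\ell\le n\Delta$. For $q=\lceil|Q|/\alpha\rceil$, every budget of at least
$\ell$ is good. So $B\le\ell$, and the listed path is as required.
\end{proof}

Fix a key $K$. The {\em signature} of a non-empty route consists of its size,
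its last vertex and its largest key; the empty route has a signature of its
own. The algorithm keeps a table with at most one route per signature.
\begin{enumerate}
\item Store the empty route.
\item For $p=0,1,\ldots,n-1$, take each stored route $W$ of size $p$ and each
listed path whose keys all exceed those of $W$. Append the path to $W$, and
visit each new vertex as early as its release time and the travel time permit.
If the result is a route, store it, keeping for each signature only a route
whose last visit is earliest.
\end{enumerate}
We run this for $K=R$ and for $K=D$, and output a largest route found. There
are at most $n^3+1$ signatures, so the running time is polynomial.

\begin{lemma}\label{lem:dp}
The output has size at least $\sigma/\alpha$.
\end{lemma}
\begin{proof}
Let $Q_1\cdots Q_m$ be a sorted route of size $\sigma$, with key $K$. Let $S_i$
be the box given by the smallest rectangle containing the points of $Q_i$.
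Every vertex of $S_i$ covers $Q_i$, because its release time is at most the
largest in $Q_i$ and its deadline is at least the smallest in $Q_i$. Also, for
$i<j$ all keys in $S_i$ are smaller than all keys in $S_j$, so the boxes are
disjoint.

Replace each $Q_i$ by the path $Q_i'\subseteq S_i$ of Lemma~\ref{lem:list}.
Since $Q_i'$ is no longer than $Q_i$, we can keep the visit times of its first
and last vertices and visit the others in between, hence within their windows.
Thus $Q_1'\cdots Q_m'$ is a route of size at least $\sigma/\alpha$.

We claim that, for each $i$, the final table for $K$ has a route $W_i$ with the
signature of $Q_1'\cdots Q_i'$ that ends no later. For $i=0$ this is the empty
route. Given $W_{i-1}$, we can follow it by $Q_i'$ at the times just chosen,
and the keys of $Q_i'$ exceed those of $W_{i-1}$. This is a route, and it
remains one when the new visits are made as early as possible. Step~2 tries
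this extension, because entries of size $p$ are final before they are
extended. The claim follows, and $i=m$ gives the lemma.
\end{proof}

\section{The Approximation Ratios}\label{sec:ratios}

It remains to bound $\opt/\sigma$. All three parts of Theorem~\ref{thm} come
from one lemma, applied to three ways of cutting a route. These cuts occur only
in the analysis.

\subsection{A halving lemma}

\begin{lemma}\label{lem:halve}
Suppose a route $P$ is cut into pieces so that each of its vertices covers its
own piece, and covers at most $M$ pieces in all, where $M\ge1$. Then
$|P|\le2\sigma(1+\log M)$.
\end{lemma}
\begin{proof}
We proceed in rounds. If the current pieces are $P_1,\ldots,P_m$, a round
merges $P_1$ with $P_2$, $P_3$ with $P_4$, and so on, and discards $P_m$ if $m$
is odd. Call a vertex {\em active} if it lies in a current piece and covers
that piece. At first, all vertices of $P$ are active.

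A vertex covers a merged piece exactly when it covers both halves. So each
round at least halves the number of pieces it covers, and after
$1+\lfloor\log M\rfloor$ rounds no vertex is active. It suffices to show that
at most $2\sigma$ vertices cease to be active in any one round.

Let $A^+$ be the set of active vertices that do not cover the piece after their
own, and $A^-$ the set of those that do not cover the piece before their own.
(No vertex covers the non-existent pieces $P_0$ and $P_{m+1}$.) An active
vertex outside $A^+\cup A^-$ covers both neighbouring pieces and stays active.
We show that $|A^+|,|A^-|\le\sigma$.

Let $u\in P_i$ and $v\in P_j$ be active, with $i<j$. If $u\in A^+$, then
$I(u)$ misses the visit time of some $x\in P_{i+1}$. As $\tau(x)\ge\tau(u)$,
this time lies after $I(u)$. It is no later than the last visit of $P_j$, and
$v$ covers $P_j$. Hence (see Figure~\ref{fig})
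\[ D(u)<\tau(x)\le D(v). \]
Symmetrically, if $v\in A^-$, then some $y\in P_{j-1}$ satisfies
\[ R(u)\le\tau(y)<R(v). \]
So the restriction of $P$ to $A^+$, cut into the non-empty sets $P_i\cap A^+$,
is a sorted route with key $D$. Its restriction to $A^-$ is likewise sorted
with key $R$. Each has size at most $\sigma$.
\end{proof}

\begin{figure}[h]
\centering
\begin{tikzpicture}[xscale=1.5]
\foreach \a/\b/\i in {0.5/1.5/1,2.2/3.4/2,4/5/3,5.6/6.8/4}{
  \fill[gray!20] (\a,0) rectangle (\b,1.8);
  \draw[line width=2pt] (\a,0) -- node[below]{$P_{\i}$} (\b,0);}
\draw[->] (-0.2,0) -- (7.3,0) node[right]{time};
\draw[|-|] (0.2,0.45) -- (2.8,0.45) node[right]{$I(u)$};
\draw[|-|] (1.8,0.95) -- (4.4,0.95) node[right]{$I(v)$};
\draw[|-|] (0,1.45) -- (6.1,1.45) node[right]{$I(w)$};
\node at (1,0.45) {$\bullet$};
\node at (2.7,0.95) {$\bullet$};
\node at (4.6,1.45) {$\bullet$};
\end{tikzpicture}
\caption{Three vertices of $A^+$, with dots at their visit times. Each window
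contains its own piece and closes before the next piece ends, so the deadlines
increase.}
\label{fig}
\end{figure}

\subsection{An $O(\alpha\log\opt)$-approximation}

Cut an optimal route into single vertices. Each vertex covers its own piece,
and there are only $\opt$ pieces. Lemma~\ref{lem:halve} gives
$\opt\le2\sigma(1+\log\opt)$. With Lemma~\ref{lem:dp}, this proves
Theorem~\ref{thm}(a).

\subsection{An $O(\alpha\log\lmax)$-approximation for integer windows}

Divide the time axis into the cells $\{z\}$ and $(z,z+1)$ for $z\in\mathbb Z$.
Cut an optimal route by grouping the vertices whose visit times lie in the same
cell. A window with integer ends is a union of at most $2\lmax+1$ cells. So
each vertex covers its own piece and at most $2\lmax+1$ pieces in all.
Lemmas~\ref{lem:halve} and~\ref{lem:dp} give Theorem~\ref{thm}(b).

\subsection{An $O(\alpha\log L)$-approximation for free endpoints}
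\label{sec:free}

Choose the unit of time so that $\lmin=4$, and hence $\lmax=4L$. Every vertex
$v$ of an optimal route satisfies $\tau(v)+2\le D(v)$ or $\tau(v)-2\ge R(v)$.
One of these conditions holds for at least half of the vertices; keep only
those. Add $1$ to all their visit times in the first case, and subtract $1$ in
the second. The new times satisfy $[\tau(v)-1,\tau(v)+1]\subseteq I(v)$. Since
the endpoints are free, they define a route, of size at least $\opt/2$.

Cut this route by grouping the vertices whose visit times lie in the same
interval $[z,z+1)$, for $z\in\mathbb Z$. Each vertex covers its own piece, and
its window meets at most $4L+2$ of these intervals. Lemma~\ref{lem:halve} gives
$\opt/2\le2\sigma(1+\log(4L+2))$. With Lemma~\ref{lem:dp}, this proves
Theorem~\ref{thm}(c).

\section{Conclusions}

Our argument leaves two natural questions unanswered.
\begin{itemize}
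\item Does the sub-logarithmic ratio of \cite{ZX} have a comparably short
proof, perhaps by a dynamic program over a larger class than sorted routes?
\item Can the ratio $O(\alpha\log L)$ be achieved with specified endpoints? As
shown in \cite{CK}, this would give an $O(\alpha)$-approximation for
orienteering with deadlines.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{BBCM} N.~Bansal, A.~Blum, S.~Chawla and A.~Meyerson.
Approximation algorithms for Deadline-TSP and vehicle routing with
time-windows. In {\em Proc.\ 36th ACM STOC}, pages 166--174, 2004.

\bibitem{BN} A.~Belgi and Z.~Nutov.
Group Steiner tree and directed submodular orienteering.
arXiv:2612.31745, 2026.

\bibitem{CK} C.~Chekuri and N.~Korula.
Approximation algorithms for orienteering with time windows.
arXiv:0711.4825, 2007.

\bibitem{CKP} C.~Chekuri, N.~Korula and M.~P\'al.
Improved algorithms for orienteering and related problems.
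{\em ACM Transactions on Algorithms}, 8(3), 2012.

\bibitem{CP} C.~Chekuri and M.~P\'al.
A recursive greedy algorithm for walks in directed graphs.
In {\em Proc.\ 46th IEEE FOCS}, pages 245--253, 2005.

\bibitem{FW} G.~N. Frederickson and B.~Wittman.
Approximation algorithms for the traveling repairman and speeding deliveryman
problems. arXiv:0905.4444, 2009. Preliminary version in {\em Proc.\ APPROX},
2007.

\bibitem{ZX} J.~Zhao and M.~Xiao.
Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations
and the effect of time windows. arXiv:2612.20885, 2026.

\end{thebibliography}

\end{document}
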